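# An Elementary Proof of Linear Convergence for Variable-Metric DC Algorithms in Nonconvex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Akoa proved that an inexact variable-metric difference-of-convex (DC) iteration for quadratic programs converges to a Karush–Kuhn–Tucker (KKT) point at a locally linear rate. His hypotheses are a compact initial level set, bounded positive semidefinite metrics, uniformly strongly convex models and a relative inner residual test. His proof quotes a Kurdyka–Łojasiewicz (KL) exponent theorem and the abstract KL descent theorem. We give a short proof whose only tool is the diagonalization of a symmetric matrix. Completing the square on a face writes the objective as a constant plus a quadratic form in the stationarity residual. On every face visited infinitely often, this constant is the limiting objective value, and a geometric series does the rest. The proof uses no error bound, KL theory or cluster point. It needs only a lower bound on the objective over the feasible set in place of compactness, and it gives an explicit contraction factor.

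**Keywords:** nonconvex quadratic programming; DC programming; linear convergence; active sets; elementary proof

**Mathematics Subject Classification:** 90C20, 90C26, 65K05

## 1 Introduction

We study the quadratic program

$$\min_{x\in\mathcal K}\ f(x)=\tfrac12x^\top Qx+q^\top x,\qquad \mathcal K=\{x\in\mathbb R^n: c_j^\top x\le d_j,\ j=1,\dots,m\},\tag{1}$$

with $Q$ symmetric and possibly indefinite. Bounds are among the inequalities, and an equality counts as two of them. The LazyIPDCA method of Akoa [1] solves a sequence of convexified models of (1) inexactly, in a metric that may change at every step. The main theorem of that paper [1, Theorem 2] assumes a compact initial level set, bounded positive semidefinite metrics, a uniform convexity margin and a relative residual test. It concludes that the accepted iterates have finite length and converge to one KKT point. Eventually the objective values converge Q-linearly and the iterates R-linearly.

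The difficulty is that the KKT points need not be isolated, the multipliers may be degenerate, and the active set is not known to settle. The usual remedies are to bound the distance from an iterate to the KKT set, or to work in neighborhoods of cluster points.

Both can be avoided by looking only at objective values. On the affine hull of a face, $f$ is an unconstrained quadratic, and it has at most one stationary value. If the iterates visit the face infinitely often, that value exists and equals $\lim f(x_k)$. It does not matter whether it is attained at a feasible point, or whether the multipliers there have the right signs. Thus no system of inequalities has to be analyzed, and no limit point is needed before the rate is known.

This note makes three contributions. First, it proves Theorems 1 and 2 of [1] in full from the spectral theorem. Second, the same proof replaces compactness by the assumption that $f$ is bounded below on $\mathcal K$, and expresses the contraction factor through eigenvalues of reduced Hessians. Third, under the same hypotheses, it shows that only $O(\log(1/\varepsilon))$ iterates have stationarity residual at least $\varepsilon$. The constants in this count depend on the starting point only through its objective value, but may be exponential in the problem size.

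### 1.1 Relation to earlier convergence proofs

The oldest line of argument is that of Luo and Tseng [11, 12]. It starts from a local error bound for the KKT set, which rests on Hoffman's bound or on Robinson's theorem for polyhedral multifunctions [15]. It then separates the stationary values and estimates the objective gap through a nearest KKT point. Tuan [17] and Cuong, Lim and Yen [5] treat the two fixed-metric DC algorithms in this way, and Hermans, Themelis and Patrinos [8] treat inexact proximal iterations. These results already allow unbounded level sets.

A second line, followed in [1], uses the KL inequality. Li and Pong [10, Corollary 5.2] obtain the exponent $1/2$ from the Luo–Tseng bound and the separation of stationary values. The descent theorem of Attouch, Bolte and Svaiter [2] then gives convergence, and a further estimate gives the rate.

A third line proves Łojasiewicz inequalities from the problem structure, and is the closest to ours. Forti and Tesi [7] obtain the exponent $1/2$ for quadratics on a hypercube. Forti, Nistri and Quincampoix [6] evaluate the exponent for a continuous-time method under affine constraints. Chen, Pan and Qi [4], working on the sphere, project subgradients onto polyhedral cells, use spectral estimates on faces, and patch the cellwise inequalities together near a reference point. The results of this line are KL inequalities at a given point. To reach the theorem of [1] from them, one still needs a cluster point and an argument that keeps the iterates where the inequality holds.

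Several of our ingredients are therefore not new. Restricting to a face is the polyhedral case of the projection formula in [3, Proposition 4], as used in [4]. Completing the square is classical, and we claim no priority over [4, 6, 7] for doing so on a face. Sorting iterations into finitely many classes is familiar from affine-scaling analysis, where it is combined with Hoffman's bound [16]. The final recursion is that of Polyak [13] and of Luo and Tseng [12]. The simplification consists in using an identity that holds on a whole face and reading off its constant from the sequence of objective values. Table 1 shows what this removes.

**Table 1.** What each route needs beyond the descent and residual estimates of Theorem 1.

| Route | Structural input | Passage to the iterates |
|---|---|---|
| Error bound [5, 8, 12, 17] | Error bound for the KKT set; separation of stationary values | Nearest KKT points, objective-gap estimate, recursion |
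| KL exponent [1, 10] | The same two facts, converted into a KL inequality | Cluster point, KL descent theorem, recursion |
| Direct KL inequality [4, 6, 7] | Local inequality at a reference point | Cluster point, KL descent theorem, recursion |
| This note | Completing the square on a face | One limit of objective values, recursion |

Section 2 fixes the model and the notation. Section 3 contains all the proofs, and Sections 4 and 5 comment on their scope.

## 2 DC model and face coordinates

### 2.1 Accepted steps

Let $F$ equal $f$ on $\mathcal K$ and $+\infty$ elsewhere. For $x\in\mathcal K$, write

$$N_{\mathcal K}(x)=\{v:\langle v,y-x\rangle\le0\ \text{ for all }y\in\mathcal K\},\qquad \partial F(x)=\nabla f(x)+N_{\mathcal K}(x).$$

Thus $w\in\partial F(x)$ means

$$\langle w-\nabla f(x),\,y-x\rangle\le0\qquad\text{for all }y\in\mathcal K.\tag{2}$$

As in [1], a KKT point is a point $x\in\mathcal K$ with $0\in\partial F(x)$.

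At $x_k\in\mathcal K$, the method chooses a symmetric matrix $M_k$ and approximately minimizes

$$\Phi_k(x)=F(x)+\tfrac12(x-x_k)^\top M_k(x-x_k).$$

It accepts a point $x_{k+1}\in\mathcal K$. With $s_k=x_{k+1}-x_k$, the accuracy of that point is measured by a residual

$$r_{k+1}\in\partial\Phi_k(x_{k+1})=\partial F(x_{k+1})+M_ks_k.\tag{3}$$

The low-rank structure of $M_k$ and the interior-point solver play no part in the analysis.

### 2.2 Coordinates on a face

The active set of $x\in\mathcal K$ is $J(x)=\{j:c_j^\top x=d_j\}$. The family $\mathcal J=\{J(x):x\in\mathcal K\}$ is finite. For $J\in\mathcal J$, put

$$L_J=\{h\in\mathbb R^n:c_j^\top h=0\ \text{ for all }j\in J\}.$$

By the spectral theorem, $L_J$ has an orthonormal basis $(e_i)$ such that

$$e_i^\top Qe_i=\lambda_i,\qquad e_i^\top Qe_l=0\quad(i\ne l).$$

We fix one such basis for each $J$ and leave its dependence on $J$ implicit. The $\lambda_i$ are the eigenvalues of the reduced Hessian of the face. If $L_J=\{0\}$, sums over $i$ are empty.

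Let $\sigma$ be the smallest positive number among the $\lambda_i$, taken over all $J\in\mathcal J$. If there is none, let $\sigma$ be any positive number.

## 3 Convergence and rates

A run that stops at a KKT point after finitely many steps is the first alternative of [1, Theorem 2] and needs no proof. We therefore consider an infinite sequence $(x_k)_{k\ge0}$ in $\mathcal K$.

**Assumption 1.**

- **(C1)** $F_{\inf}:=\inf_{\mathcal K}f>-\infty$.
- **(C2)** There are constants $\mu,\overline M>0$ with $0\preceq M_k\preceq\overline MI$ and $Q+M_k\succeq\mu I$ for all $k$.
- **(C3)** There is $\kappa\in[0,\mu/2)$ such that, for every $k$, some $r_{k+1}$ in (3) satisfies $\|r_{k+1}\|\le\kappa\|s_k\|$.

Conditions (C2) and (C3) are those of [1]. That paper assumes instead of (C1) that $\mathcal L_0=\{x\in\mathcal K:f(x)\le f(x_0)\}$ is compact, which implies (C1) with $F_{\inf}=\min_{\mathcal L_0}f$. Throughout, set

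$$a=\mu/2-\kappa>0,\qquad b=\overline M+\kappa>0,\qquad w_{k+1}=r_{k+1}-M_ks_k\in\partial F(x_{k+1}).$$

We begin with the basic estimates of [1, Theorem 1], and include their proof.

**Theorem 1 (Descent and residual estimates).** *Under Assumption 1, for every $k\ge0$,*

$$f(x_k)-f(x_{k+1})\ge a\|s_k\|^2,\qquad \|w_{k+1}\|\le b\|s_k\|.\tag{4}$$

*Hence the iterates stay in $\mathcal L_0$, $\sum_k\|s_k\|^2<\infty$, and for every $N\ge1$,*

$$\min_{0\le k<N}\operatorname{dist}(0,\partial F(x_{k+1}))\le b\sqrt{\frac{f(x_0)-F_{\inf}}{aN}}.$$

*Proof.* The second inequality in (4) follows from $\|M_k\|\le\overline M$ and (C3). For the first, expand $f$ about $x_{k+1}$ and apply (2) with $x=x_{k+1}$ and $y=x_k$:

$$\begin{aligned}
f(x_k)-f(x_{k+1})&=-\langle\nabla f(x_{k+1}),s_k\rangle+\tfrac12s_k^\top Qs_k\\
&\ge-\langle w_{k+1},s_k\rangle+\tfrac12s_k^\top Qs_k\\
&=-\langle r_{k+1},s_k\rangle+\tfrac12s_k^\top(Q+M_k)s_k+\tfrac12s_k^\top M_ks_k\ \ge\ a\|s_k\|^2.
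\end{aligned}$$

Summation gives $a\sum_k\|s_k\|^2\le f(x_0)-F_{\inf}$. The last claim follows because $\operatorname{dist}(0,\partial F(x_{k+1}))\le\|w_{k+1}\|\le b\|s_k\|$. □

The next lemma is the only place where the geometry of $\mathcal K$ is examined.

**Lemma 1 (Completing the square on a face).** *For each $J\in\mathcal J$ there are $\gamma_J\in\mathbb R$ and $\varepsilon_J>0$ such that*

$$f(x)=\gamma_J+\sum_{i:\,\lambda_i\ne0}\frac{\langle w,e_i\rangle^2}{2\lambda_i}\tag{5}$$

*whenever $x\in\mathcal K$, $J(x)=J$, $w\in\partial F(x)$ and $\|w\|<\varepsilon_J$.*

*Proof.* Fix $z\in\mathcal K$ with $J(z)=J$, and put $g_i=\langle\nabla f(z),e_i\rangle$. Let $J(x)=J$ and $w\in\partial F(x)$. Then $x-z\in L_J$, so we may write $x=z+\sum_it_ie_i$. The constraints outside $J$ are strict at $x$, so $x\pm\tau e_i\in\mathcal K$ for small $\tau>0$. Using these points in (2) gives $\langle w,e_i\rangle=\langle\nabla f(x),e_i\rangle$. Therefore

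$$\langle w,e_i\rangle=g_i+\lambda_it_i,\qquad f(x)=f(z)+\sum_i\left(g_it_i+\tfrac12\lambda_it_i^2\right).$$

If $\lambda_i=0\ne g_i$ for some $i$, then every such $w$ has $\|w\|\ge|g_i|$. The lemma then holds vacuously with $\varepsilon_J=|g_i|$ and $\gamma_J=0$.

Otherwise the terms with $\lambda_i=0$ vanish, and each remaining term equals $(\langle w,e_i\rangle^2-g_i^2)/(2\lambda_i)$. This is (5), with $\gamma_J=f(z)-\sum_{\lambda_i\ne0}g_i^2/(2\lambda_i)$ and, say, $\varepsilon_J=1$. □

**Theorem 2 (Whole-sequence and local linear convergence).** *Under Assumption 1, $\sum_k\|x_{k+1}-x_k\|<\infty$ and $(x_k)$ converges to a KKT point $x^\star$ of (1). Moreover, with*

$$\theta=\frac{b^2}{b^2+2a\sigma}\in(0,1),$$

*there are $k_0$ and $C>0$ such that, for all $k\ge k_0$,*

$$0\le f(x_{k+1})-f(x^\star)\le\theta\,[f(x_k)-f(x^\star)],\qquad\|x_k-x^\star\|\le C\theta^{k/2}.\tag{6}$$

*Proof.* By (4) and (C1), $f(x_k)$ decreases to a finite limit $f^\star$, and $w_k\to0$. Put $\Delta_k=f(x_k)-f^\star\ge0$.

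Suppose that $J(x_k)=J$ for infinitely many $k$. Then (5) holds with $(x,w)=(x_k,w_k)$ for all large such $k$, and letting $k\to\infty$ along them gives $\gamma_J=f^\star$. Since $\mathcal J$ is finite, from some index on every active set $J(x_k)$ is of this kind. Discarding the negative terms in (5), we obtain $k_0$ such that

$$\Delta_{k+1}\le\frac{\|w_{k+1}\|^2}{2\sigma}\le\frac{b^2}{2a\sigma}\,(\Delta_k-\Delta_{k+1})\qquad(k\ge k_0),$$

where the second inequality is (4). This rearranges to $\Delta_{k+1}\le\theta\Delta_k$.

Hence $\Delta_k\le C_0\theta^k$ for some $C_0>0$ and all $k\ge k_0$. By (4), $a\|s_k\|^2\le\Delta_k$, so

$$\sum_{j\ge k}\|s_j\|\le\frac{\sqrt{C_0/a}}{1-\sqrt\theta}\,\theta^{k/2}=:C\theta^{k/2}\qquad(k\ge k_0).$$

The sequence therefore has finite length and converges to some $x^\star$ in the closed set $\mathcal K$, with $\|x_k-x^\star\|\le C\theta^{k/2}$. Continuity gives $f(x^\star)=f^\star$, which proves (6). Finally, letting $k\to\infty$ in (2) with $(x,w)=(x_k,w_k)$ shows that $0\in\partial F(x^\star)$. □

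This completes the proof of [1, Theorem 2]. It also gives the remaining assertion of [1, Theorem 1], that every accumulation point is a KKT point.

### 3.1 Counting the iterates with a large residual

Theorem 2 does not say how large $k_0$ is. Lemma 1 also yields a bound that does not involve $k_0$, and which is not needed for the results above. Related estimates for Frank–Wolfe variants on polytopes are derived from the KL property in [14, Section 6.5].

Let $\varepsilon_0=\min_{J\in\mathcal J}\varepsilon_J$, and let $\bar\sigma>0$ be a lower bound for all nonzero $|\lambda_i|$ over all $J\in\mathcal J$. Both can be fixed from the data of (1) alone.

**Proposition 1 (Logarithmic residual count).** *Under Assumption 1, for $0<\varepsilon<\varepsilon_0$, the number of indices $k\ge0$ with $\operatorname{dist}(0,\partial F(x_{k+1}))\ge\varepsilon$ is at most*

$$\frac{b^2\,(f(x_0)-F_{\inf})}{a\,\varepsilon_0^2}+|\mathcal J|\left(1+\frac{4b^2}{a\bar\sigma}\right)\left\lceil\log_2\frac{\varepsilon_0}{\varepsilon}\right\rceil .$$

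*Proof.* It suffices to count the indices with $\|w_{k+1}\|\ge\varepsilon$. By (4), a step with $\|w_{k+1}\|\ge t$ lowers $f$ by at least $at^2/b^2$. Taking $t=\varepsilon_0$ gives the first term.

Now fix $J\in\mathcal J$ and $t=2^{-l}\varepsilon_0$ with $1\le l\le\lceil\log_2(\varepsilon_0/\varepsilon)\rceil$. Consider the indices with $J(x_{k+1})=J$ and $t\le\|w_{k+1}\|<2t$. By (5), their values $f(x_{k+1})$ lie within $2t^2/\bar\sigma$ of $\gamma_J$. By monotonicity, any two of these values differ by at least $at^2/b^2$. So there are at most $1+4b^2/(a\bar\sigma)$ such indices. Summing over $J$ and $l$ gives the second term. □

## 4 Discussion

The proof of Theorem 2 uses the algorithm only through (4). It therefore applies to any feasible sequence with objective values bounded below that satisfies (4) for some $a,b>0$ and $w_{k+1}\in\partial F(x_{k+1})$. No constraint qualification, strict complementarity or second-order condition is involved.

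For that class of sequences, the factor $\theta$ is attained. Take $\mathcal K=\mathbb R$, $f(x)=\sigma x^2/2$, and the proximal iteration $x_{k+1}=\rho x_k/(\rho+\sigma)$ with $\rho>0$. Both inequalities in (4) are equalities for $a=\rho+\sigma/2$ and $b=\rho$. These values give $\theta=\rho^2/(\rho+\sigma)^2$, which is exactly $f(x_{k+1})/f(x_k)$ when $x_0\ne0$. The constants $a$ and $b$ supplied by Assumption 1 may be more conservative.

The results have three limitations. First, $\sigma$, $\bar\sigma$ and $\varepsilon_0$ are minima over a family $\mathcal J$ that can be exponentially large, so no polynomial complexity follows. Second, as in [1, Theorem 2], the iterates must be exactly feasible and the residual test purely relative, and the limit need not be a local minimizer. Third, the argument is specific to quadratics on polyhedra. It does not prove the Luo–Tseng error bound, and it does not replace KL theory for more general objectives.

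## 5 Conclusion

Under Assumption 1, whole-sequence and local linear convergence of the variable-metric DC iteration follow from the two estimates (4) and the identity (5). Every face visited infinitely often has the same stationary value, namely the limit of the objective. This fact gives the linear rate for the objective values, and convergence of the iterates follows from that rate.
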